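# Stratified sub-sample swapping for sequential Monte Carlo tracking of objects with a small core and many mixing limbs

Claude

*Autonomous unpublished manuscript*

## Abstract

Dubuisson, Gonzales and Nguyen proposed to track articulated objects by swapping conditionally independent sub-samples between particles. Their soundness result gives no error bound, and we show that it fails when swaps are sorted by weight. We introduce a consistent alternative, the *Stratified Swapping Filter*, and bound its error on the joint posterior of all the parts, for every observation sequence. The bound concerns objects made of a core and $m$ limbs whose transitions and likelihoods satisfy uniform ratio bounds. The core need not mix, and its coupling to the limbs need not be weak.

For a core with $q$ values, accuracy $\delta$ over $T$ frames costs $O(T^2m^{\kappa+2}/\delta^2)$ operations, with an explicit exponent $\kappa$. In the worst case, a filter that only extends stored core trajectories must keep $\Omega(m^\kappa)$ of them. For a core in $[0,1]^d$ with log-Lipschitz kernels, the dependence on $m$ is $m^{O(d\log m)}$, and the order of this exponent is optimal under the randomized Exponential Time Hypothesis. Finally, assuming NP ⊄ P/poly, we determine the leaf-deletion-closed classes of trees on which finite-state tracking under the ratio bounds takes polynomial time.

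**Keywords:** Particle filter, Dynamic Bayesian networks, Swapping, Curse of dimensionality, Computational complexity

## 1. Introduction

The state of an articulated object has one component per part, and a particle filter generally needs a number of particles exponential in the number of parts. Dubuisson, Gonzales and Nguyen [1] observed that the limbs of such an object are independent given the trajectory of its central parts. Their main result [1, Prop. 2] states that exchanging limbs between particles that share this trajectory preserves the represented posterior. It leaves open whether swapping can remove the exponential cost.

In this paper, we answer this question for limbs whose transitions and likelihoods satisfy uniform ratio bounds. We average over all the admissible swaps, and we resample only among particles whose central parts have the same recent history. The resulting variance bound is polynomial in the number of limbs when the central parts take a fixed number of values, in the sense that polynomially many samples make it small. When they are continuous, compact and log-Lipschitz, quasi-polynomially many samples suffice. We also prove worst-case lower bounds for both regimes, one of which is unconditional.

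Section 2 sets out the model and Section 3 reviews earlier work. Section 4 describes two obstacles met by swapping. Section 5 presents our filter and the main theorem, and Section 6 studies its optimality. Section 7 concludes. Proofs are gathered in the appendix, Section 8.

## 2. Theoretical framework: cores and limbs

We use the Object Tracking Dynamic Bayesian Networks (OTDBN) of [1]. The $P$ parts are the nodes of a directed acyclic graph, the *skeleton*. The state of a part at time $t$ is drawn given its own state at time $t-1$ and those of its parents at time $t$. Each part emits an observation that depends only on its current state.

Throughout, state spaces are standard Borel, the state at time $0$ is a fixed dummy value, and likelihoods are positive and bounded. The observations $y_{1:T}$ are fixed, so expectations refer to the randomness of the algorithms. Total variation is $\|\mu-\mu'\|=\sup_E|\mu(E)-\mu'(E)|$.

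**Definition 1 (Core, limbs).** *A core is a set of parts containing the parents of all its members. Its limbs are the connected components of the rest of the skeleton.*

Fix a core with $m\ge2$ limbs. Its state $z_t$ has transition kernel $K_t$ and likelihood $g_t^0$. The state $u_t^i$ of limb $i$ has transition kernel $F_t^i(z_t;u_{t-1}^i,\cdot)$ and likelihood $g_t^i$. With $Q_t^i(z;u,dv)=F_t^i(z;u,dv)g_t^i(v)$, the unnormalized posterior on trajectories is

$$\gamma_T=\prod_{t=1}^T\Big[K_t(z_{t-1},dz_t)\,g_t^0(z_t)\prod_{i=1}^mQ_t^i(z_t;u_{t-1}^i,du_t^i)\Big].$$

We wish to estimate the likelihood $Z_T=\gamma_T(1)$ and the posterior $\pi_T=\gamma_T/Z_T$. Our quantitative results use hypothesis H1 together with either H2 or H3.

- **H1 (Mixing limbs).** There are $B,D>1$ such that, for all $i\ge1$ and all $t,z,u,u'$,
$$F_t^i(z;u,\cdot)\le B\,F_t^i(z;u',\cdot),\qquad g_t^i(u)\le D\,g_t^i(u').$$
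- **H2 (Finite core).** The core takes $q\ge2$ values. In this case we set $\Lambda=0$.
- **H3 (Continuous core).** The core lies in $[0,1]^d$. Replacing $z$ by $z'$ multiplies each of $K_t(z,\cdot)$, $g_t^0(z)$ and $F_t^i(z;u,\cdot)$ by at most $e^{\Lambda|z-z'|_\infty}$.

The constants $B,D,\Lambda$ may be arbitrarily large. H1 compares transitions only for a common value of $z$. Under H1 and H2, a limb may therefore be rigidly attached to the core, and the core may have infinite memory. We write

$$\rho=\frac{B-1}{B+1},\qquad \kappa=\frac{\log q}{\log(1/\rho)},\qquad \Gamma=BD.$$

## 3. Existing approaches to high-dimensional filtering

Three classes of methods are related to ours.

The first class approximates the filter by a factored distribution. Boyen and Koller [2] analyze this for weakly, or conditionally weakly, interacting subprocesses. The block particle filter [3] has dimension-free errors on local marginals when interactions are local and weak. For fixed blocks it is biased, as is its recent twisted version [4].

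The second class keeps the exact target and exploits conditional structure. Rao-Blackwellized filters [5] integrate out part of the state. Johansen, Whiteley and Doucet [6] replace this integration by a local particle filter attached to each outer particle. Combinatorial resampling [7] draws from all the admissible swaps. Averages over all recombinations are studied as product-form estimators in [8] and used for filtering in [9]. Space-time filters [10] and nested filters [11] run an inner filter across coordinates. Even for independent copies of one model, the asymptotic variance computed in [11, Prop. 3 and Remark 5] is in general exponential in the dimension, although an inner sample of linear size controls the inner error.

The third class limits competition between hypotheses. Pseudo-Bayesian filters [12] and per-survivor processing [13] retain one hypothesis per recent history of a discrete variable. Weighted ensemble sampling [14, 15] resamples within bins and remains unbiased.

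Our algorithm combines the local filters of [6], the recombination of [7, 8] and the bins of [12–15]. Its unbiasedness is a routine consequence of these ideas. The analysis adapts the two-particle expansion of Cérou, Del Moral and Guyader [16] and the contraction and telescoping arguments of [17]. To our knowledge, the new results are the error bound of Theorem 1(ii), with its dependence on $m$, and the lower bounds and dichotomy of Section 6.

## 4. Two obstacles to swapping

### 4.1. Sorted swaps are inconsistent

Swapping-Based Partitioned Sampling (SBPS) sorts the limbs by weight within each class of particles sharing a core [1, §5.3]. These permutations are admissible. However, they depend on the values being permuted, and they create correlations between limbs.

**Proposition 1.** *There is an OTDBN with three parts, and an event of posterior probability $4/9$ at time $1$, whose SBPS estimate tends in probability to $4/5$ as the number of particles grows. In a variant with a continuous root and multinomial resampling, the estimate exceeds $0.48$ with probability tending to one.*

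So [1, Prop. 2] does not hold for all weight-dependent permutations. Averaging over the permutations avoids this problem.

### 4.2. Resampling by weight loses the core

Let $z_1$ be a fair bit that every limb copies at time $1$, with $g_1^i(0)=1$ and $g_1^i(1)=1/2$. At time $2$, each limb keeps its bit with probability $0.9$, and $g_2^i(0)=0.1$, $g_2^i(1)=1$. H1 and H2 hold.

The posterior odds of $z_1=1$ are $2^{-m}$ at time $1$ and $(0.455/0.19)^m>2^m$ at time $2$. Hence even $N$ exact draws from $\pi_1$ miss the relevant core with probability at least $1-N2^{-m}$. No recombination of limbs can recover it. Some hypotheses of exponentially small weight must be kept.

## 5. Improving swapping by stratification

### 5.1. Groups and strata

**Definition 2 (Group).** *A group $a$ at time $t$ consists of a core trajectory $z_{1:t}$ and, for each limb $i$, of $M$ trajectories $\xi^{i,1},\dots,\xi^{i,M}$. We set*

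$$w^i=\frac1M\sum_jg_t^i(\xi_t^{i,j}),\qquad \eta^i=\frac1{Mw^i}\sum_jg_t^i(\xi_t^{i,j})\,\delta_{\xi^{i,j}},$$

$$W(a)=g_t^0(z_t)\prod_iw^i,\qquad \pi_a=\delta_{z_{1:t}}\otimes\eta^1\otimes\dots\otimes\eta^m.$$

A group can be read as $M$ particles with a common core. Their weighted empirical measure, averaged over all $(M!)^m$ choices of one permutation per limb, is exactly $W(a)\pi_a$.

To *extend* a group from time $t-1$ to time $t$, we first draw $z_t$ from $K_t(z_{t-1},\cdot)$. Then, independently for all $i$ and $j$, we pick a trajectory from $\eta^i$ and prolong it with $F_t^i(z_t;\cdot,\cdot)$. This defines a Markov kernel $\mathcal P_t$ on groups.

**Definition 3 (Strata).** *Let $L=\lceil\log m/\log(1/\rho)\rceil$. Two core trajectories of length $t$ are in the same stratum, written $z\sim z'$, if for every $0\le k<\min(L,t)$:*

- *under H2, $z_{t-k}=z'_{t-k}$;*
- *under H3, $z_{t-k}$ and $z'_{t-k}$ lie in the same cell of the regular grid of side $1/\lceil Lm\rho^k\rceil$.*

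*The stratum of a group is that of its core trajectory.*

The number $R$ of strata is at most $q^L\le qm^\kappa$ under H2, and at most $(Lm)^{dL}$ under H3.

### 5.2. The Stratified Swapping Filter (SSF)

SSF maintains a weighted set of groups $\Omega_t=\sum_k\omega_k\delta_{a_k}$. It starts from one dummy group of weight $1$. At time $t$, it proceeds as follows.

1. With $\mu_t=\Omega_{t-1}\mathcal P_t$, compute the mass $\mu_t(c)$ of every stratum $c$.
2. For each $c$ of positive mass, draw $n$ groups from $\mu_t$ conditioned on $c$. All draws are independent.
3. Give each such group $a$ the weight $\mu_t(c)W(a)/n$.

Its estimates are $\hat\gamma_t=\sum_k\omega_k\pi_{a_k}$, $\hat Z_t=\hat\gamma_t(1)$ and $\hat\pi_t=\hat\gamma_t/\hat Z_t$.

**Theorem 1.**

*(i) For any OTDBN, any core, any finite measurable partitions of the core trajectories into strata, and all $n,M\ge1$, we have $\mathbb E\hat\gamma_T=\gamma_T$. For fixed $M$ and bounded $\varphi$, $\hat\pi_T(\varphi)\to\pi_T(\varphi)$ in $L^2$ as $n\to\infty$.*

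*(ii) Assume H1 and either H2 or H3, and use the strata of Definition 3. Let*

$$A=e^{(B+1)(1+\Lambda)+2\Lambda},\qquad V=\Big(1+\frac{1+A\,e^{3\Gamma^6m/M}}n\Big)^T-1.$$

*Then, for every measurable $[0,1]$-valued function $\varphi$ of the trajectories of all the parts,*

$$\mathbb E\Big(\frac{\hat Z_T}{Z_T}-1\Big)^2\le V,\qquad \mathbb E\big(\hat\pi_T(\varphi)-\pi_T(\varphi)\big)^2\le4V,\qquad \|\mathbb E\hat\pi_T-\pi_T\|\le2V.$$

The bound depends on the observations only through the constants in the hypotheses. It depends on $m$ only through the ratio $m/M$.

### 5.3. SSF in practice

For $\delta\le1$, the choice

$$M=\lceil3\Gamma^6m\rceil,\qquad n=\lceil2(1+eA)T/\delta^2\rceil$$

gives $V\le e^{\delta^2/2}-1\le\delta^2$.

We count as one operation a likelihood evaluation, a draw from $F_t^i$, the computation of the $K_t$-mass of a cell, or a draw from $K_t$ conditioned on a cell. Under H2, cells are singletons. Step 1 involves only the cores, and each group contributes to at most $q$ strata under H2, or $(Lm)^d$ under H3. In Step 2, we pick a parent in proportion to its contribution to $\mu_t(c)$, draw $z_t$ in the required cell, and extend the limbs in $O(mM)$ operations. Trajectories are stored through pointers.

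For fixed model constants, the total cost is therefore

$$O\big(T^2m^{\kappa+2}/\delta^2\big)\ \text{ under H2},\qquad m^{O(d\log m)}\,T^2/\delta^2\ \text{ under H3}.$$

Marginals of $\hat\pi_T$ are read directly from the groups. To draw a whole object from $\hat\pi_T$, we pick a group by weight and then pick its limbs independently.

## 6. Optimality results

Approximate inference is NP-hard in general Bayesian networks [18]. Here we ask how hard it remains under H1. In this section, $B$ and $D$ are fixed rational numbers.

### 6.1. Number of core trajectories

A *forward filter* commits to a set of core trajectories $z_{1:T-1}$ before reading $y_T$, and outputs a distribution $\hat\pi_T$ carried by their extensions. When the core is a single root, this covers SBPS, the filters of [5, 6], and SSF.

**Proposition 2.** *Fix $q\ge2$. There is $c>0$ such that, for all large $m$, some OTDBN with a one-part core, $m$ binary limbs and $T=O(\log m)$ satisfies H1 and H2 and has the following property. Every forward filter keeping at most $cm^\kappa$ core trajectories has $\|\mathbb E\hat\pi_T-\pi_T\|\ge1/2$ for some observation sequence.*

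On these models, SSF reaches any fixed accuracy with $O(m^\kappa\log m)$ core trajectories. The exponent $\kappa$ is thus exact for forward filters.

### 6.2. Computation times

We now allow arbitrary randomized algorithms with random access to the model. By *coarse filtering*, we mean computing the posterior probability of a given event concerning one part at time $T$, within $1/4$ and with success probability $2/3$.

We use the randomized forms of two hypotheses of [19], stated for formulas with $\nu$ variables. ETH says that, for some $s>0$, 3-SAT cannot be solved in time $2^{s\nu}$. SETH implies that, for every $s<1$, CNF-SAT cannot be solved in time $2^{s\nu}$ times a polynomial.

**Proposition 3.** *Consider OTDBNs with binary limbs that satisfy H1.*

*(a) Under SETH, if $q$ is a power of two and $0<\varepsilon<\kappa$, coarse filtering under H2 cannot be done in time $m^{\kappa-\varepsilon}T^{O(1)}$.*

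*(b) Under ETH, there is $c=c(B)>0$ such that, for every fixed $d\ge1$ and rational $\Lambda>0$, coarse filtering under H3 cannot be done in time $m^{cd\log m}T^{O(1)}$.*

Under these hypotheses, the exponent of SSF is optimal up to an additive $2$ in case (a), and up to a constant factor in case (b).

### 6.3. Extension to arbitrary trees

The *width* of a rooted tree is the least $w$ such that some core has at most $w$ parts and each of its limbs has at most $w$ parts. This is a rooted variant of vertex integrity.

Fix $q_0\ge16$. We call an OTDBN *regular* if every part has at most $q_0$ states, its transition probabilities change by a factor at most $B$ when its own previous state changes, and its likelihood varies by a factor at most $D$.

**Proposition 4.** *Let $\mathcal G$ be a class of rooted trees closed under deletion of leaves, and consider the regular OTDBNs with skeleton in $\mathcal G$.*

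*(a) If $\mathcal G$ has bounded width, SSF achieves $V\le\delta^2$ at a cost polynomial in $P$, $T$ and $1/\delta$.*

*(b) Otherwise, coarse filtering cannot be done in polynomial time unless NP ⊆ P/poly.*

The objects tested in [1] have a central part and several arms. For regular models, the number of arms may thus grow freely, whereas unbounded arm length makes the problem hard.

## 7. Conclusion

Averaging over swaps and stratifying by recent core history give a consistent filter with a finite-sample guarantee on the full posterior. With mixing limbs, its cost is polynomial in the number of limbs for a finite core, and quasi-polynomial for a compact log-Lipschitz core. Section 6 shows that there is little room for improvement in the worst case.

The guarantee has limits. H1 excludes Gaussian random walks on unbounded spaces, the sample size grows linearly with $T$, and the constants are large for slowly moving limbs. We have not tested SSF on video sequences. Choosing the strata from the data is a natural next step.

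## 8. Appendix: proofs

**Proof of Proposition 1.** Let the root be a fair bit with an uninformative observation. Its two children are fair bits, independent of each other and of the root, with likelihood $g(1)=2g(0)$. The event that both equal $1$ has posterior probability $4/9$.

Among the $N$ particles, the proportion of ones in each child tends to $1/2$. Let $x$ be the proportion of particles whose children differ after sorting. The proportions of $(0,0)$ and $(1,1)$ are both $(1-x)/2+o_P(1)$, so the weighted estimate is

$$\frac{4(1-x)}{5-x}+o_P(1).$$

In a class where the children have $U$ and $U'$ ones, sorting leaves $|U-U'|$ discordant particles, the least possible number. There are at most two classes, so $x\to0$ and the estimate tends to $4/5$.

Now let the root be uniform on $[0,1]$. After multinomial resampling, the number of classes of size two is $N(1/(2e)+o_P(1))$: its mean follows from the binomial law, and one draw changes it by at most $2$. Each such class equals $\{(0,1),(1,0)\}$ independently with probability $1/8$, and then loses two discordant particles. Hence $x\le1/2-1/(8e)+o_P(1)$. The displayed function is decreasing and exceeds $0.4804$ at $1/2-1/(8e)$. □

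The proof of Theorem 1 uses three lemmas. For a positive function $f$, we call $\sup f/\inf f$ its *spread*. If this spread is at most $B$, then for probability measures $\mu,\mu'$,

$$\mu(f)/\mu'(f)\le1+(B-1)\|\mu-\mu'\|.\tag{1}$$

Fix a limb and a core trajectory, and drop them from the notation. Let $Q_{s,t}=Q_{s+1}\cdots Q_t$, with $Q_{t,t}$ the identity, and set

$$G_{s,t}=Q_{s,t}1,\qquad N_{s,t}(u,\cdot)=Q_{s,t}(u,\cdot)/G_{s,t}(u).$$

The limb's exact likelihood, filter and predictor are $\ell_t=G_{0,t}(u_0)$, $\lambda_t=N_{0,t}(u_0,\cdot)$ and $p_t=\lambda_{t-1}F_t$. Under H1, every $G_{s,t}$ has spread at most $B$.

**Lemma 1.** *If two probability measures have a density ratio with values in $[\alpha,\alpha b^2]$, their distance is at most $(b-1)/(b+1)$. Consequently, under H1, $F_t$ contracts total variation and oscillations by $\rho$, and $N_{s,t}$ contracts them by $\rho^{t-s}$.*

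*Proof.* This is classical. Assume $b>1$, let $\alpha'=\alpha b^2$, and let $r$ be the ratio, whose mean is $1$. By convexity, $(r-1)_+\le(\alpha'-1)(r-\alpha)/(\alpha'-\alpha)$. The distance is therefore at most

$$\frac{(\alpha'-1)(1-\alpha)}{\alpha'-\alpha}\le\frac{(\sqrt{\alpha'}-\sqrt\alpha)^2}{\alpha'-\alpha}=\frac{b-1}{b+1}.$$

The kernel $N_{s,t}$ is the product, over $s<k\le t$, of the Markov kernels $Q_k(u,dv)G_{k,t}(v)/G_{k-1,t}(u)$. Any two rows of one of these kernels, or of $F_t$, satisfy the hypothesis with $b=B$. □

Define the exact weight of a core trajectory and its expected future weight by

$$\bar W_t(z_{1:t})=g_t^0(z_t)\prod_i\frac{\ell_t^i}{\ell_{t-1}^i},\qquad \beta_T=\bar W_T,\qquad \beta_t=\bar W_t\cdot K_{t+1}\beta_{t+1}.$$

Then $K_1\beta_1=Z_T$.

**Lemma 2.** *Under the hypotheses of Theorem 1(ii), $z_{1:t}\sim z'_{1:t}$ implies $\beta_t(z)\le A\,\beta_t(z')$.*

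*Proof.* Append a common continuation $z_{t+1:T}$ to both trajectories. In the integral defining $\beta_t$, each limb contributes $\ell_T/\ell_{t-1}=\lambda_{t-1}(G_{t-1,T})$. We turn one trajectory into the other in stages and bound the change of this factor.

If $t>L$, first replace the states up to time $t-L$. This affects neither $G_{t-1,T}$ nor $N_{t-L,t-1}$. Both versions of $\lambda_{t-1}$ are images of probability measures under the latter kernel, so their distance is at most $\rho^{L-1}$. By (1), the factor is multiplied by at most

$$1+(B-1)\rho^{L-1}=1+(B+1)\rho^L\le e^{(B+1)/m}.$$

Under H2 nothing else changes, and multiplying over the limbs ends the proof.

Under H3, replace the remaining states one at a time. Changing $z_s$, with $s=t-k$, multiplies $Q_s$ by a density within $e^{\pm\epsilon_k}$, where $\epsilon_k=\Lambda/(Lm\rho^k)$. For $k=0$, the limb's factor changes by at most $e^{\epsilon_0}$. For $k\ge1$, write $\lambda_{t-1}=\tilde\lambda N_{s,t-1}$, where $\tilde\lambda$ is the probability measure proportional to $G_{s,t-1}\cdot(\lambda_{s-1}Q_s)$. By Lemma 1, $\tilde\lambda$ moves by at most $\tanh(\epsilon_k/2)\le\epsilon_k$. By (1), the factor is multiplied by at most

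$$1+(B-1)\rho^{k-1}\epsilon_k\le e^{(B+1)\Lambda/(Lm)}.$$

All the stages and all the limbs together give at most $e^{(B+1)(1+\Lambda)}$. Finally, $g_t^0(z_t)$ and $K_{t+1}(z_t,\cdot)$ each change by at most $e^\Lambda$. □

Next, consider the sub-sample of one limb along successive extensions, for a fixed core trajectory. Let $\zeta_s$ be the unweighted empirical measure of its $M$ states at time $s$, so that $w_s=\zeta_s(g_s)$. Given the past, these states are i.i.d. with law $\bar\zeta_s=\eta_{s-1}F_s$. In particular, both on states and on trajectories,

$$\mathbb E[w_s\eta_s\mid\text{past}]=\eta_{s-1}Q_s.\tag{2}$$

**Lemma 3.** *Assume H1. Let $S\subseteq\{1,\dots,T\}$, and let $\psi_t$, $t\in S$, be positive functions of spread at most $\Gamma$. Then*

$$\mathbb E\Big[\prod_{s=1}^Tw_s\prod_{t\in S}\zeta_t(\psi_t)\Big]\le e^{3\Gamma^6|S|/M}\,\ell_T\prod_{t\in S}p_t(\psi_t).$$

*Proof.* Rescale so that $p_t(\psi_t)=1$. Then $\psi_t$ has oscillation at most $\Gamma$, and $\zeta_t(\psi_t)\le\exp((\zeta_t-p_t)(\psi_t))$.

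*Telescoping.* For $t\in S$ and $s\le t$, set $\Theta_{s,t}(\mu)=\mu(Jf)/\mu(J)$, where

$$(J,f)=(g_sG_{s,t-1},\ N_{s,t-1}F_t\psi_t)\ \text{ if }s<t,\qquad (J,f)=(1,\psi_t)\ \text{ if }s=t.$$

Here $J$ has spread at most $\Gamma$. By Lemma 1, $f$ has oscillation at most $o_{s,t}=\Gamma\rho^{t-s}$. We have $\Theta_{1,t}(\bar\zeta_1)=p_t(\psi_t)$ and $\Theta_{s-1,t}(\zeta_{s-1})=\Theta_{s,t}(\bar\zeta_s)$. Hence

$$(\zeta_t-p_t)(\psi_t)=\sum_{s\le t}\Delta_{s,t},\qquad \Delta_{s,t}=\Theta_{s,t}(\zeta_s)-\Theta_{s,t}(\bar\zeta_s).$$

Let $\Delta_s$ and $c_s$ be the sums of $\Delta_{s,t}$ and of $o_{s,t}$ over $t\in S$, $t\ge s$. Since $1/(1-\rho)\le\Gamma$, we have $c_s\le\Gamma^2$ and $\sum_sc_s\le\Gamma^2|S|$.

Let also

$$Y_s=\frac{\zeta_s(g_sG_{s,T})}{\bar\zeta_s(g_sG_{s,T})}=\frac{w_s\,\eta_s(G_{s,T})}{\eta_{s-1}(G_{s-1,T})},$$

so that $\prod_sw_s=\ell_T\prod_sY_s$. By successive conditioning, it suffices to prove

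$$\mathbb E[Y_se^{\Delta_s}\mid\text{past}]\le e^{3\Gamma^4c_s/M}.\tag{3}$$

In the rest of the proof, expectations are conditional on the past.

*Mean of $\Delta_s$.* Rescale $J$ and shift $f$ so that $\bar\zeta_s(J)=1$ and $\bar\zeta_s(Jf)=0$. Then $1/\Gamma\le J\le\Gamma$, $|f|\le o_{s,t}$ and $\Delta_{s,t}=\zeta_s(Jf)/\zeta_s(J)$. It follows that

$$\|\Delta_{s,t}\|_2\le\Gamma^2o_{s,t}/\sqrt M,\qquad \|\zeta_s(J)-1\|_2\le\Gamma/\sqrt M.$$

Now $\Delta_{s,t}=\zeta_s(Jf)-\Delta_{s,t}(\zeta_s(J)-1)$, and the first term is centered. The Cauchy–Schwarz inequality gives $\mathbb E\Delta_s\le\Gamma^3c_s/M$.

*Fluctuations.* In the normalized $J$-weighted empirical measure, each of the $M$ states has weight at most $\Gamma/M$. Changing one state therefore moves this measure by at most $\Gamma/M$, and moves $\Delta_s$ by at most $b=\Gamma c_s/M$. The bounded differences inequality [20], in its exponential moment form, gives $\mathbb Ee^{\Delta_s}\le\exp(\mathbb E\Delta_s+Mb^2/8)$.

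Finally, $Y_s=M^{-1}\sum_jh(\xi_s^j)$ with $h\ge0$ and $\bar\zeta_s(h)=1$. By symmetry, $\mathbb E[Y_se^{\Delta_s}]=\mathbb E[h(\xi_s^1)e^{\Delta_s}]$. Replacing $\xi_s^1$ inside $\Delta_s$ by an independent copy bounds this by $e^b\,\mathbb Ee^{\Delta_s}$. The total exponent is at most $(\Gamma+\Gamma^3+\Gamma^4/8)c_s/M$, which proves (3). □

**Proof of Theorem 1.**

*Unbiasedness.* Let $\hat\mu_t$ put mass $\mu_t(c)/n$ on each group drawn in stratum $c$. Then $\Omega_t=W\cdot\hat\mu_t$ and $\mathbb E[\hat\mu_t\mid\text{past}]=\Omega_{t-1}\mathcal P_t$. Given $z_t$, limbs are extended independently. By (2), the measure $\int\mathcal P_t(a,da')W(a')\pi_{a'}$ is thus $\pi_a$ prolonged by the kernel $K_tg_t^0\prod_iQ_t^i$. Induction gives $\mathbb E\hat\gamma_T=\gamma_T$.

*Second moment.* On functions of two groups, define

$$\mathbf C\Psi(a,b)=1_{a\sim b}\Psi(a,a),\qquad \mathbf E\Psi(a,b)=1_{a\sim b}\Psi(a,b),$$

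and let $\mathbf W$ be multiplication by $W(a)W(b)$. Separating the $n$ diagonal pairs of draws in each stratum from the other pairs gives

$$\mathbb E[\hat\mu_t^{\otimes2}(\Psi)\mid\text{past}]=\mu_t^{\otimes2}\big(\Psi+(\mathbf C-\mathbf E)\Psi/n\big).$$

Let $|\varphi|\le1$ and $\Psi(a,b)=\pi_a(\varphi)\pi_b(\varphi)$. Iterating, with factors ordered from left to right,

$$\mathbb E\,\hat\gamma_T(\varphi)^2=\Omega_0^{\otimes2}\prod_{t=1}^T\Big[\mathcal P_t^{\otimes2}\Big(\mathrm{Id}+\frac{\mathbf C-\mathbf E}n\Big)\mathbf W\Big]\Psi.$$

Expand this product. The term with $\mathrm{Id}$ at all times equals $\gamma_T(\varphi)^2$. Let $I_S$ be the value obtained with $\mathbf C$ at the times in $S$, $\mathrm{Id}$ elsewhere, and $\Psi=1$. All the operators are positive, and $\mathbf E\le\mathrm{Id}$ on nonnegative functions. Hence

$$\operatorname{Var}\hat\gamma_T(\varphi)\le\sum_{S\cap S'=\emptyset,\ S\cup S'\ne\emptyset}n^{-|S|-|S'|}\,I_S.\tag{4}$$

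As likelihoods are bounded, the right-hand side is $O(1/n)$ without any further hypothesis.

*Bounding $I_S$.* Assume now the hypotheses of (ii). Consider two groups that are extended independently at each time. At each $t\in S$, we test whether they are in the same stratum, and then overwrite the second with the first. Call the resulting groups $(a_t,b_t)$. Then

$$I_S=\mathbb E\Big[1_{\text{all tests succeed}}\prod_tW(a_t)W(b_t)\Big].$$

Let $\bar I_S$ be the same expectation with the exact weights $\bar W_t$ in place of $W$.

The core draws do not depend on the limbs, and they determine the tests. Condition on all of them. The limbs are then independent, so we fix one limb and condition also on its sub-samples in $a_1,\dots,a_T$. The times in $S$ cut the life of the second group into conditionally independent segments.

By (2), the weights of the segment preceding the first time in $S$ contribute their exact value. A segment starting at $t\in S$ and ending at $t'\ge t$ contributes

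$$w_t\,\eta_t(G'_{t,t'})=\zeta_t(g_tG'_{t,t'}).$$

Here $w_t,\eta_t,\zeta_t$ belong to the first group, and $G'$ is computed along the core of the second. The exact weights of this segment multiply to $p_t(g_tG'_{t,t'})$. We apply Lemma 3 with $\psi_t=g_tG'_{t,t'}$ and multiply over the limbs, which gives

$$I_S\le e^{3\Gamma^6m|S|/M}\,\bar I_S.$$

By Lemma 2, $\mathbf C(\beta_t\otimes\beta_t)\le A\,\beta_t\otimes\beta_t$. Backward induction on $t$, using the recursion that defines $\beta_t$, then gives $\bar I_S\le A^{|S|}Z_T^2$. Substituting in (4), we obtain

$$\operatorname{Var}\hat\gamma_T(\varphi)\le VZ_T^2\qquad\text{whenever }|\varphi|\le1.$$

Taking $\varphi=1$ proves the first inequality of (ii).

*Normalization.* For $\varphi$ with values in $[0,1]$, let $\bar\varphi=\varphi-\pi_T(\varphi)$. Then

$$\hat\pi_T(\bar\varphi)=\hat\gamma_T(\bar\varphi)/Z_T+\hat\pi_T(\bar\varphi)\,(1-\hat Z_T/Z_T).$$

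Both terms have $L^2$ norm at most $\sqrt V$, which proves the second inequality. The first term is centered, so Cauchy–Schwarz gives $|\mathbb E\hat\pi_T(\bar\varphi)|\le2V$, which is the third. The same identity, combined with the $O(1/n)$ bound on (4), proves the convergence in (i). □

**Probes.** The next two proofs use the same construction. Let $\tau=(D-1)/(D+1)$. The core is a single part whose states are i.i.d. uniform, with $g^0_t=1$.

A *probe* starting at time $s$ is a limb with states $\pm1$, specified by $[0,1]$-valued functions $\chi_s,\dots,\chi_T$ of the core. Its conditional mean is $0$ before time $s$, $\rho\chi_s(z_s)$ at time $s$, and $\rho\chi_t(z_t)u_{t-1}$ at each later time $t$. Its observations are constant before time $T$. At time $T$, it emits $y=\pm1$ with probability $(1+\tau yu_T)/2$. H1 holds, and

$$p(y\mid z_{1:T})=\frac12\Big(1+y\,\tau\rho^{T-s+1}\prod_{t=s}^T\chi_t(z_t)\Big).\tag{5}$$

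**Proof of Proposition 2.** For $s<T$, let $\epsilon_s=\tau\rho^{T-s+1}$ and $r_s=\lceil\log(q2^{s+2})/(2\epsilon_s)\rceil$. For each $s<T$ and each core value $x$, take $r_s$ probes of *type* $(s,x)$. These start at time $s$, with $\chi_s=1_{\{x\}}$ and $\chi_t=1$ afterwards.

Since $\sum_ss\rho^s<\infty$, there are at most $C\rho^{-T}$ probes, where $C$ depends only on $q,B,D$. Take the largest $T$ with $C\rho^{-T}\le m$, and add uninformative limbs to reach $m$. Then $q^{T+1}>(m/C)^\kappa$.

Given a word $z^*_{1:T-1}$, let the probes of types $(s,z_s^*)$ emit $+1$ and all the others emit $-1$. By (5), the core states are independent under the posterior. The odds of $z_s^*$ against any other value are

$$\Big(\frac{1+\epsilon_s}{1-\epsilon_s}\Big)^{r_s}\ge e^{2r_s\epsilon_s}\ge q2^{s+2}.$$

So $z^*$ has posterior probability at least $1-\sum_{s\ge1}2^{-s-2}=3/4$.

The filter chooses its trajectories without any information on $z^*$. If it keeps at most $q^{T-1}/4$ of them, some $z^*$ is kept with probability at most $1/4$. For this word, $\|\mathbb E\hat\pi_T-\pi_T\|\ge1/2$. We may thus take $c=C^{-\kappa}/(4q^2)$. □

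**Proof of Proposition 3.** Take a CNF formula with $\nu$ variables and no tautological clause. In case (b), clauses have at most three literals. We divide the core space into $2^b$ cells labelled by bit strings.

- In case (a), cells are singletons, $b=\log_2q$ and $T=\lceil\nu/b\rceil+1$.
- In case (b), $T$ is the least integer with $dT(T-1)\ge\nu$, cells are cubes of side $\sigma=2^{-T}$, and $b=dT$.

The labels of $z_{1:T-1}$ encode an assignment. The first bit of the label of $z_T$ is called $X_0$. In case (b), a trajectory is *central* if each $z_t$ lies in the cube of side $\sigma/2$ concentric with its cell. In case (a), all trajectories are central. The central trajectories with given labels have prior mass $v=q^{-T}$ in case (a) and $v=(\sigma/2)^{dT}$ in case (b).

Consider the condition "$X_0=0$" and, for each clause, the condition "$X_0=1$ and the clause is false". Each is a product set $\prod_tE_t$, where the $E_t$ are unions of cells. We associate with it a probe starting at time $1$, for which $\prod_t\chi_t$ equals a constant $h$ on the set and vanishes on the central trajectories outside it.

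In case (a), take $\chi_t=1_{E_t}$ and $h=1$. In case (b), at most four of the $E_t$ differ from the whole cube. For these, take

$$\chi_t(z)=\lambda\big(\sigma/4-\operatorname{dist}_\infty(z,E_t)\big)_+,\qquad \lambda=\min(1,\Lambda(1-\rho)),$$

and take $\chi_t=1$ for the others. Scale one of the functions down, if necessary, so that $h=(\lambda\sigma/4)^4$. The log-transition probabilities are Lipschitz with constant $\rho\lambda/(1-\rho)\le\Lambda$, so H3 holds.

Let $\theta=1-\tau\rho^Th$ and $r=\lceil\log(4/v)/(\tau\rho^Th)\rceil$, so that $\theta^r\le v/4$. Use $r$ probes for the first condition and $2r$ probes for each clause, and let all of them emit $-1$. Dropping the factors $1/2$ in (5), the unnormalized masses are as follows.

| | mass of $X_0=1$ | mass of $X_0=0$ |
|---|---|---|
| satisfiable formula | $\ge v$ | $\le\theta^r$ |
| unsatisfiable formula | $\le\theta^{2r}$ | $\ge v\theta^r$ |

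The posterior probability of $X_0=1$ is thus at least $4/5$ in the first case and at most $1/5$ in the second. Coarse filtering therefore decides satisfiability. Each access to the model can be answered from the formula in polynomial time.

In case (a), $m$ is $\rho^{-T}$ times a polynomial in the formula size, so $m^\kappa$ is $2^\nu$ times a polynomial. The assumed algorithm would solve CNF-SAT in time $2^{(1-\varepsilon/\kappa)\nu}$ times a polynomial, contradicting SETH.

In case (b), $\log m=T\log(16/\rho)+O(\log\nu)$, so $d\log^2m=(\log^2(16/\rho)+o(1))\nu$. For small enough $c=c(B)$, the assumed algorithm contradicts ETH. □

**Proof of Proposition 4.** (a) If the width is at most $w$, H1 and H2 hold with the constants $B^w$, $D^w$ and $q_0^w$. A suitable core is found by exhaustive search in polynomial time. We add trivial limbs if $m<2$, and apply Section 5.3.

(b) We first show that, for every $s$, $\mathcal G$ contains a tree with at most $2s^3$ nodes and with $s$ disjoint connected *blocks* of $s$ nodes each. Take a tree in $\mathcal G$ of width greater than $s^3$. Call a node *heavy* if its subtree has at least $s$ nodes. The heavy nodes form a core whose limbs have fewer than $s$ nodes, so there are more than $s^3$ heavy nodes.

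If some path from the root has $s^2$ nodes, keep only this path and cut it into blocks. Otherwise, the tree of heavy nodes has at least $s$ leaves. For $s$ of them, keep a connected set of $s$ nodes rooted at that leaf, together with its path to the root. In both cases the resulting tree is obtained by deleting leaves, and has at most $s(s^2+s)\le2s^3$ nodes.

Now take a 3-CNF formula with variables $X_1,\dots,X_\nu$ and $T-1$ clauses. Add a variable $X_0$, and insert $\neg X_0$ in every clause as its literal number $0$. Let $\theta=1-\tau\rho$. Choose an even $s\ge\nu+1$, with $s=O(\nu T)$, such that

$$2^{(\nu+3)T}\theta^{s/2}\le1/4.\tag{6}$$

Assign one block to each of $X_0,\dots,X_\nu$.

Each node has a state $(\alpha,b,e)\in\{0,1,2,3\}\times\{0,1\}\times\{\pm1\}$. At each time, the root draws $\alpha$ uniformly, and every other node copies it from its parent. The top node of each assigned block draws $b$ uniformly, and the rest of that block copies it downwards. All other nodes have $b=0$.

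A node in the block of $X_j$ is *at fault* at time $t$ in any of the following cases:

1. $t\ge2$ and its bit $b$ differs from its bit at time $t-1$;
2. $t<T$, and literal number $\alpha$ of clause $t$ involves $X_j$ and is false when $X_j=b$;
3. $t=T$, $j=0$, $b=0$, and the node lies in a fixed half of its block.

The sign $e$ is drawn with mean $\rho$ if the node is at fault, and with mean $0$ otherwise. Every node emits $y=\pm1$ with probability $(1+\tau ye)/2$, and all the observed values are $-1$. This is a regular OTDBN.

There are $2^{(\nu+3)T}$ histories of the variables $\alpha$ and $b$, all equally likely a priori. After summing out the signs, a history with $k$ faults has posterior weight proportional to $\theta^k$. Cases 1 and 2 affect a whole block at once. So a history with fewer than $s$ faults has constant bits that satisfy all the extended clauses.

If the formula is satisfiable, some history ending with $X_0=1$ has no fault, while every history ending with $X_0=0$ has at least $s/2$ faults. If it is unsatisfiable, every history ending with $X_0=1$ has at least $s$ faults, while the all-zero history has exactly $s/2$. By (6), the posterior probability that the top node of the block of $X_0$ has $b=1$ at time $T$ is at least $4/5$ in the first case and at most $1/5$ in the second.

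The tree and its blocks depend only on $\nu$ and $T$, so they can be supplied as polynomial advice. Polynomial-time coarse filtering would therefore place 3-SAT in BPP/poly, which equals P/poly. □
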